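\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\val}[1]{[\![ #1 ]\!]}
\newcommand{\dia}[1]{\langle #1 \rangle}
\newcommand{\lthen}{\rightarrow}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\intr}{\mathit{int}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\SP}{\mathsf{SPDL}^{+}}
\newcommand{\PB}{\mathsf{PDL}^{\Box}}
\newcommand{\PDL}{\mathsf{PDL}}
\renewcommand{\phi}{\varphi}

\title{The Epistemology of Choice and Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bjorndahl interprets propositional dynamic logic (PDL) topologically: programs are functions, and an outcome is possible if no observation excludes it. His completeness theorems for PDL cover atomic programs and sequencing, and he asks whether nondeterministic union and iteration can be added. We interpret both as choices that are fixed by the state but hidden from observation. For serial, test-free PDL with sequencing, union, and positive iteration, we show that every metrizable space whose isolated points are not dense carries a single frame for which the logic is sound and \emph{strongly} complete. On all other metrizable spaces, completeness fails. For the full language, with tests and star, we let each choice begin with a silent change of state. The resulting logic is a variant of PDL over S4, and it is strongly complete on each Polish or countable metrizable space whose isolated points are not dense. PDL itself is the logic of those models in which every formula defines an open set, and is strongly complete for one such model on the Cantor space. Finally, if separate modalities for observation and execution are added to the test-free language, validity is no longer recursively enumerable.
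\end{abstract}

\section{Introduction}

\emph{Propositional dynamic logic} (PDL) describes programs built by sequencing, nondeterministic union, iteration, and tests \cite{FL79}. Its usual models assign to each program a relation between inputs and possible outputs. Bjorndahl \cite{Bj18} gives a different account, based on dynamic topological logic \cite{KM05}. A program is a function on a topological space, open sets are observations, and an outcome is possible when it is compatible with everything that could be observed beforehand. He proves that serial PDL without program operations is sound and complete for this semantics, and that the same holds with sequencing if the functions are open \cite[Theorems 2 and 3]{Bj18}.

What about union and iteration? These operations create nondeterminism, and Bjorndahl leaves open whether functions can interpret them \cite[Section 6]{Bj18}. We show that they can. A run of $\pi\cup\rho$ will be a run of $\pi$ or of $\rho$; the state determines which, but no observation narrows down the resulting possibilities.

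This lets us strengthen his theorems in three respects. First, the language includes union and positive iteration. Second, the class of models shrinks to the valuations on \emph{one frame}, whose underlying space can be the real line, the rationals, or any other metrizable space whose isolated points are not dense. Third, completeness is \emph{strong}: every consistent set of formulas is satisfiable. This last property fails for iteration in relational semantics. We also treat tests and star. For these we add a silent change of state before each choice, and we obtain strong completeness for the models on any Polish or countable metrizable space whose isolated points are not dense.

Several ingredients come from earlier work. Neumann \cite{Ne20} studies union in Bjorndahl's framework by enlarging states with hidden coin tosses.\footnote{This thesis is cited from memory, as a source of the idea. No result from it is used here.} Completeness for a fixed space goes back to McKinsey and Tarski \cite{MT44}; strong versions are due to Kremer \cite{Kr13} for S4 and to Goldblatt and Hodkinson \cite{GH17} for the spatial $\mu$-calculus. Those languages have no programs. We satisfy an infinite set of formulas at a limit of models of its finite subsets, as in Shehtman's ultrabouquets \cite{Sh99}. Our Cantor space model is related to Kozen's topological representation of dynamic algebras \cite{Ko81}. There, however, $\pi^*$ may relate states that no finite run connects, whereas here every execution of $\pi^*$ runs $\pi$ finitely often. The recent topological PDL of Di\'eguez and Fern\'andez-Duque \cite{DF26} has a different subject: its atomic programs are closure or derivative operators.

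Section \ref{sec:rev} reviews the epistemic interpretation. Section \ref{sec:cho} extends it to union and iteration. Section \ref{sec:ax} presents the completeness theorems, and Section \ref{sec:lim} shows that a natural enrichment of the language cannot be axiomatized. Section \ref{sec:fut} lists some open questions. The longer proofs are in Appendix \ref{app}.

\section{Review and Motivation}\label{sec:rev}

Let $\textsc{prop}$ be a countably infinite set of primitive propositions and $\Pi_0$ a nonempty countable set of atomic programs. The language $\cL$ is given by
$$\phi ::= \top \mid p \mid \lnot\phi \mid \phi\land\psi \mid [\pi]\phi,
\qquad
\pi ::= a \mid \pi;\rho \mid \pi\cup\rho \mid \pi^* \mid \phi?,$$
where $p\in\textsc{prop}$ and $a\in\Pi_0$. The language $\cL^+$ omits tests and replaces $\pi^*$ by $\pi^+$, read ``run $\pi$ one or more times''. We write $\dia{\pi}$ for $\lnot[\pi]\lnot$. By a \defin{relational model} we mean a standard PDL model; it is \defin{serial} if every state has an $a$-successor for each $a\in\Pi_0$.

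Now let $X$ be a nonempty topological space, let $v:\textsc{prop}\to 2^X$ be a valuation, and assign to each program a partial function $f_\pi$ on $X$. Write $\val{\phi}$ for the set of points where $\phi$ is true. The Boolean clauses are classical, and Bjorndahl's clause for programs is
$$\val{\dia{\pi}\phi}=\cl(f_\pi^{-1}(\val{\phi})).$$
Equivalently, $\val{[\pi]\phi}$ is the open set characterized by
\begin{equation}\label{eq:box}
U\subseteq\val{[\pi]\phi}\quad\text{iff}\quad f_\pi(U)\subseteq\val{\phi}
\qquad\text{for all open } U.
\end{equation}
A partial function is \defin{open} if it sends open sets to open sets. Sequencing and tests are interpreted as in \cite{Bj18}:
\begin{equation}\label{eq:seq}
f_{\pi;\rho}=f_\rho\circ f_\pi,
\qquad
f_{\phi?}=\text{the identity on }\intr(\val{\phi}).
\end{equation}
In $\cL$ we abbreviate $[\top?]$ by $\Box$ and $\dia{\top?}$ by $\Diamond$. These express interior and closure, so $\Box\phi$ says that $\phi$ can be verified by an observation.

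A logic is \defin{strongly complete} for a class of models if each consistent set of formulas is true at some point of some model in the class. Consider
$$\{\dia{a^+}p\}\cup\{[a]^n\lnot p : n\geq 1\}.$$
Each finite subset has a serial relational model, but the whole set has none. On the epistemic reading the set describes a coherent situation. For each $n$, some measurement excludes reaching $p$ in $n$ steps, but no one measurement does this for all $n$. This is why we can hope for strong completeness.

\section{Topology, Choice, and Iteration}\label{sec:cho}

\subsection{Hidden Choices}

A partial function $g$ on $X$ is a \defin{hidden choice} among the partial functions $(g_i)_{i\in I}$ if
\begin{description}
\item[(H1)] for each $x$ there is an $i$ such that $g(x)=g_i(x)$, or both are undefined;
\item[(H2)] $g(U)=\bigcup_{i\in I}g_i(U)$ for every open $U$.
\end{description}
By (H1), each state selects an option. By (H2), an agent who has observed $U$ cannot exclude any outcome that some option produces from $U$. For example, the characteristic function of $\mathbb{Q}$ is a hidden choice between the constant functions $0$ and $1$ on $\mathbb{R}$. Note that a hidden choice among open functions is open.

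A \defin{choice frame} is a space $X$ with a total open function $f_\pi:X\to X$ for each program of $\cL^+$, such that
\begin{itemize}
\item $f_{\pi;\rho}=f_\rho\circ f_\pi$;
\item $f_{\pi\cup\rho}$ is a hidden choice between $f_\pi$ and $f_\rho$;
\item $f_{\pi^+}$ is a hidden choice among the iterates $f_\pi^n$, $n\geq 1$.
\end{itemize}
A model on a choice frame is obtained by adding an arbitrary valuation. It is an open dynamic topological model in the sense of \cite{Bj18}. Condition (H2) for union is forced: by (\ref{eq:box}), it holds exactly when $[\pi\cup\rho]p\liff([\pi]p\land[\rho]p)$ is true under all valuations.

\subsection{Silent Steps}

Tests and star allow a program to do nothing, which causes a difficulty. If a choice leaves the state unchanged, then the same choice, made again, must come out the same way.

\begin{proposition}\label{pro:obs}
Let $\sigma=\top?\cup a$. Suppose that (\ref{eq:seq}) holds and that $f_\sigma(x)$, whenever defined, is $x$ or $f_a(x)$. Then
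$$(\Box p\land[a]\lnot p)\lthen[\sigma;p?;\sigma]p$$
is true at every point, although it is not valid in relational models.
\end{proposition}

\begin{proof}
Let $U$ be the open set where the antecedent holds, and let $x\in U$. If $f_\sigma(x)=x$, then $\sigma;p?;\sigma$ returns $x$. Otherwise it crashes, at the test or earlier. So its image of $U$ lies in $\val{p}$. Relationally, the formula fails at a $p$-state whose only $a$-successor falsifies $p$. \qed
\end{proof}

We therefore let a choice alter the state, in the way that calling a random number generator advances its seed. A \defin{regular model} consists of a space $X$, a valuation, a total open function $s:X\to X$, and a partial open function $f_\pi$ for each program of $\cL$, such that (\ref{eq:seq}) holds and
\begin{itemize}
\item $f_{\pi\cup\rho}$ is a hidden choice between $f_\pi\circ s$ and $f_\rho\circ s$;
\item $f_{\pi^*}$ is a hidden choice among the functions $f_\pi^n\circ s$, $n\geq 0$;
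\item $s$ is \defin{silent}: for all open $U$ and all $\phi\in\cL$, $U\subseteq\val{\phi}$ iff $s(U)\subseteq\val{\phi}$.
\end{itemize}
Silence means that the step changes none of the agent's expressible knowledge. It depends on the valuation, but it is automatic if $s(U)=U$ for every open $U$. We will see that this stronger condition gives the same logic. We do not impose it, since in a metrizable space it forces $s$ to be the identity, and then Proposition \ref{pro:obs} applies.

\section{Axiomatization and Strong Completeness}\label{sec:ax}

Table \ref{tbl} defines two systems. The first and second blocks form $\SP$, in the language $\cL^+$. The first and third form $\PB$, in the language $\cL$. The usual system $\PDL$ results from $\PB$ by dropping (T) and (Op) and erasing the displayed occurrences of $\Box$. Since $\PDL$ proves $\Box\phi\liff\phi$, it extends $\PB$.

\begin{table}
\caption{Axioms and rules for $\SP$ and $\PB$}\label{tbl}
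\centering
\begin{tabular}{l@{\qquad}l}
\toprule
(CPL) & propositional tautologies and modus ponens\\
(K) & $[\pi](\phi\lthen\psi)\lthen([\pi]\phi\lthen[\pi]\psi)$\\
(Nec) & from $\phi$ infer $[\pi]\phi$\\
(Seq) & $[\pi;\rho]\phi\liff[\pi][\rho]\phi$\\
(Un) & $[\pi\cup\rho]\phi\liff([\pi]\phi\land[\rho]\phi)$\\
\midrule
(D) & $[\pi]\phi\lthen\dia{\pi}\phi$\\
(Fix$^+$) & $[\pi^+]\phi\liff([\pi]\phi\land[\pi][\pi^+]\phi)$\\
(Ind$^+$) & $([\pi]\phi\land[\pi^+](\phi\lthen[\pi]\phi))\lthen[\pi^+]\phi$\\
\midrule
(T) & $\Box\phi\lthen\phi$\\
(Op) & $[\pi]\phi\lthen\Box[\pi]\Box\phi$\\
(Test) & $[\psi?]\phi\liff\Box(\Box\psi\lthen\phi)$\\
(Fix) & $[\pi^*]\phi\liff(\Box\phi\land[\pi][\pi^*]\phi)$\\
(Ind) & $(\Box\phi\land[\pi^*](\phi\lthen[\pi]\phi))\lthen[\pi^*]\phi$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:one}
$\SP$ is sound for all choice frames. Let $X$ be a nonempty metrizable space.
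\begin{enumerate}
\item[(a)] If the isolated points of $X$ are not dense, there are a choice frame on $X$ and a point of $X$ such that every $\SP$-consistent set is true at that point under some valuation on that frame.
\item[(b)] If they are dense, some non-theorem of $\SP$ is valid in all choice frames on $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
(CPL), (K), and (Nec) are sound by (\ref{eq:box}), and (D) by totality. If $U$ is open then so is $f_\pi(U)$, and hence
$$U\subseteq\val{[\pi;\rho]\phi}
\quad\text{iff}\quad f_\rho(f_\pi(U))\subseteq\val{\phi}
\quad\text{iff}\quad U\subseteq\val{[\pi][\rho]\phi}.$$
Both truth sets are open, so they coincide. (Un) follows in the same way from (H2). Also by (H2), $U\subseteq\val{[\pi^+]\phi}$ iff $f_\pi^n(U)\subseteq\val{\phi}$ for all $n\geq1$. This gives (Fix$^+$) and, by induction on $n$, (Ind$^+$).

Part (a) is proved in Appendix \ref{app:one}. For (b), consider
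$$\delta \;=\; \dia{a}\top\lthen\dia{a}(\dia{a}p\lthen[a]p).$$
The formula $\dia{a}p\lthen[a]p$ holds at each isolated point. If $x\models\dia{a}\top$, then each open neighbourhood of $x$ has a nonempty open image under $f_a$, and this image contains an isolated point. So $\delta$ is valid. But $\delta$ fails in a two-state relational model with universal relations and $p$ true at one state. \qed
\end{proof}

A set consistent in either of Bjorndahl's systems, $\mathsf{SPDL}_0$ or $\mathsf{SPDL}_0+\text{(Seq)}$, is finitely satisfiable in serial relational models and so is $\SP$-consistent. Thus both systems are strongly complete for the frame in (a). We turn to the full language.

\begin{theorem}\label{thm:full}
$\PB$ is sound for all regular models, and strongly complete for those in which $s(U)=U$ for every open $U$. If $X$ is a nonempty Polish space or a nonempty countable metrizable space, the following are equivalent:
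\begin{enumerate}
\item[(a)] the isolated points of $X$ are not dense;
\item[(b)] $\PB$ is complete for the regular models on $X$;
\item[(c)] $\PB$ is strongly complete for the regular models on $X$ in which all the functions, their domains, and the sets $v(p)$ are Borel.
\end{enumerate}
\end{theorem}

\begin{proof}
(CPL), (K), (Nec), and (Seq) are sound as before, and (T) is clear. Let $U$ be open. If $f_\pi(U)\subseteq\val{\phi}$, openness gives $f_\pi(U)\subseteq\val{\Box\phi}$, which yields (Op). For (Test), observe that $f_{\psi?}(U)=U\cap\val{\Box\psi}$. By (H2) and silence,
$$U\subseteq\val{[\pi\cup\rho]\phi}
\quad\text{iff}\quad s(U)\subseteq\val{[\pi]\phi\land[\rho]\phi}
\quad\text{iff}\quad U\subseteq\val{[\pi]\phi\land[\rho]\phi}.$$
Likewise $U\subseteq\val{[\pi^*]\phi}$ iff $s(U)\subseteq\val{[\pi]^n\phi}$ for all $n\geq0$, and by silence this holds iff $f_\pi^n(U)\subseteq\val{\phi}$ for all $n\geq0$. (Fix) and (Ind) follow.

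Clearly (c) implies (b). The argument for $\delta$ above applies to partial open functions, so (b) implies (a). The remaining claims are proved in Appendix \ref{app:full}. \qed
\end{proof}

Some restriction on the metrizable space $X$ is needed here. Under the continuum hypothesis, (b) fails for a subspace of $\mathbb{R}$ without isolated points (Proposition \ref{pro:luz}).

The boxes in $\PB$ record the difference between being true and being verifiable. Call a regular model \defin{sharp} if every set $\val{\phi}$ is open. For instance, a regular model is sharp if its topology is generated by a partition and each $v(p)$ is open.

\begin{theorem}\label{thm:pdl}
A regular model validates $\PDL$ iff it is sharp. There is a sharp regular model on the Cantor space in which every $\PDL$-consistent set is true at some point.
\end{theorem}

\begin{proof}
A model is sharp iff it validates the scheme $\Box\phi\liff\phi$. This scheme is provable in $\PDL$, and in its presence the axioms of $\PB$ become those of $\PDL$. The model on the Cantor space is built in Appendix \ref{app:full}. \qed
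\end{proof}

\section{Observation and Execution}\label{sec:lim}

The modality $[a]$ combines an observation with an execution. Bjorndahl also studies languages that separate the two, and axiomatizes one of them in the absence of program operations \cite[Appendix A.4]{Bj18}. Can they be separated in the presence of iteration? Let $\cL^+_{\Box,\circ}$ extend $\cL^+$ by the interior modality $\Box$ and by modalities $\Next_a$, where $x\models\Next_a\phi$ iff $f_a(x)\models\phi$.

\begin{theorem}\label{thm:neg}
The set of $\cL^+_{\Box,\circ}$-formulas valid in all choice frames is not recursively enumerable, even if only the programs $a$ and $a^+$ are used.
\end{theorem}

So this language has no recursive axiomatization over choice frames. The proof, in Appendix \ref{app:neg}, encodes lossy channel systems, a method used for products with expanding domains in \cite{GKWZ06}. A similar conclusion is known for dynamic topological logic over homeomorphisms \cite{KKWZ06}; our maps are only assumed to be open.

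\section{Future Work}\label{sec:fut}

Hidden choices extend the epistemic interpretation to all the regular program operations, and make finitary axioms for iteration strongly complete. Several questions remain. For exactly which metrizable spaces is $\PB$ complete? The functions we construct are highly discontinuous; what is the logic of piecewise continuous programs on $\mathbb{R}$? And what happens when Bjorndahl's knowledge modality is added? Condition (H2) suggests a starting point, since it describes the information of an agent who knows that a choice was made but not how it came out.

\appendix

\section{Proofs and Details}\label{app}

\subsection{Finite models}

An \defin{ordered model} is a tuple $N=(W,\leq,(R_a)_{a\in\Pi_0},V)$, where $\leq$ is a preorder on $W$, $V$ is a valuation, and ${\leq};R_a;{\leq}\subseteq R_a$. Here $;$ is relational composition. We write $\up Z$ for the upward closure of $Z$, and give $W$ the topology whose open sets are the upsets. Formulas of $\cL$ are interpreted as in relational models, except that
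$$R_{\pi^*}={\leq};(R_\pi)^*,
\qquad
R_{\psi?}=\{(u,w): u\leq w \text{ and } \up w\subseteq\val{\psi}_N\}.$$
By induction, ${\leq};R_\pi;{\leq}\subseteq R_\pi$ for all $\pi$. Hence the sets $R_\pi(Z)$ and $\val{[\pi]\phi}_N$ are upsets. Also $R_{\top?}={\leq}$. When $\leq$ is equality, $N$ is just a relational model.

The \defin{Fischer--Ladner closure} of a finite set of formulas is its least superset that is closed under subformulas (including those inside tests) and under the rules
\begin{align*}
[\pi;\rho]\phi&\mapsto[\pi][\rho]\phi, &
[\pi\cup\rho]\phi&\mapsto[\pi]\phi,\ [\rho]\phi,\\
[\pi^*]\phi&\mapsto[\pi][\pi^*]\phi, &
[\pi^+]\phi&\mapsto[\pi]\phi,\ [\pi][\pi^+]\phi.
\end{align*}
It is finite, by the usual recursion on programs \cite{FL79}. Every $\PDL$-consistent formula has a finite relational model \cite{KP81}. We adapt Kozen and Parikh's proof of this fact.

\begin{lemma}\label{lem:fin}
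Every $\PB$-consistent formula is satisfiable in a finite ordered model. Every $\SP$-consistent formula is satisfiable in a finite serial relational model.
\end{lemma}

\begin{proof}
Consider $\PB$ first. Let $\Sigma$ be the closure of the formula, let $\Sigma'=\Sigma\cup\{\Box\psi:\psi\in\Sigma\}$, and let $W$ consist of the intersections of maximal consistent sets with $\Sigma'$. For $A\in W$, let $\hat A$ be the conjunction of the members of $A$ and the negations of the members of $\Sigma'\setminus A$. For $Z\subseteq W$, let $\hat Z=\bigvee_{A\in Z}\hat A$. Put $A\,S_\pi\,B$ iff $\hat A\land\dia{\pi}\hat B$ is consistent. Since $\vdash\hat W$, (K) and (Nec) give
\begin{equation}\label{eq:S}
\vdash\hat Z\lthen[\pi]\widehat{S_\pi(Z)}.
\end{equation}
Let $\leq$ be the reflexive transitive closure of $S_{\top?}$, let $R_a={\leq};S_a;{\leq}$, and let $V(p)=\{A:p\in A\}$. This is an ordered model.

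By (Op) and (T), $[\pi]\phi$ provably implies both $\Box[\pi]\phi$ and $[\pi]\Box\phi$. In particular, membership of a formula $[\pi]\phi\in\Sigma'$ persists upward along $\leq$. Together with (T) and (\ref{eq:S}), this shows that for $\psi\in\Sigma$,
\begin{equation}\label{eq:int}
\Box\psi\in A\quad\text{iff}\quad\psi\in B\text{ for all }B\geq A.
\end{equation}
For programs whose tests lie in $\Sigma$, define $R'_\pi$ by the same clauses as $R_\pi$, except that $A\,R'_{\psi?}\,B$ iff $A\leq B$ and $\Box\psi\in B$. We prove two claims by induction on $\pi$.

\emph{Claim 1:} $\vdash\hat Z\lthen[\pi]\widehat{R'_\pi(Z)}$ for all $Z\subseteq W$. The atomic case follows from (\ref{eq:S}), and sequencing and union from (Seq) and (Un). For tests, we have $\vdash\hat Z\lthen\Box\widehat{\up Z}$ and $\vdash\widehat{\up Z}\lthen(\Box\psi\lthen\widehat{R'_{\psi?}(Z)})$, so (Test) applies. For star, let $Y=R'_{\pi^*}(Z)$. Since $R'_\pi(Y)\subseteq Y$, we have $\vdash\hat Y\lthen[\pi]\hat Y$. So $\vdash\Box\hat Y\lthen[\pi^*]\hat Y$ by (Nec) and (Ind). Since $\up Z\subseteq Y$, also $\vdash\hat Z\lthen\Box\hat Y$.

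\emph{Claim 2:} if $[\pi]\phi\in A\cap\Sigma$ and $A\,R'_\pi\,B$, then $\phi\in B$. In the atomic case, let $A\leq A'\,S_a\,B'\leq B$. Then $[a]\phi\in A'$, so $\Box\phi\in B'$, so $\phi\in B$. For a test, $B$ contains $[\psi?]\phi$ and $\Box\psi$, hence $\phi$ by (Test) and (T). Sequencing and union follow from their axioms and the closure rules. For star, $[\pi^*]\phi$ persists along $\leq$, and also along $R'_\pi$ by (Fix) and the inductive hypothesis. It implies $\phi$ by (Fix) and (T).

Thus a formula $[\pi]\phi\in\Sigma$ belongs to $A$ iff $\phi$ belongs to every member of $R'_\pi(A)$. A simultaneous induction on formulas and programs, using (\ref{eq:int}) for tests, now shows that $R'_\pi=R_\pi$ and that truth agrees with membership on $\Sigma$.

For $\SP$, take $\Sigma'=\Sigma$ and $R_a=S_a$, which is serial by (D) and (\ref{eq:S}). Only the cases for $\pi^+$ are new. In Claim 1, let $Y=R_\pi^+(Z)$. Then $\vdash\hat Z\lthen[\pi]\hat Y$ and $\vdash\hat Y\lthen[\pi]\hat Y$, so (Nec) and (Ind$^+$) apply. In Claim 2, (Fix$^+$) shows that if $[\pi^+]\phi\in A$, every $R_\pi$-successor of $A$ contains both $\phi$ and $[\pi^+]\phi$. \qed
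\end{proof}

\subsection{A single frame}\label{app:one}

We use the classical disjoint refinement principle. If $\kappa$ is infinite, the members of an indexed family of at most $\kappa$ sets of size $\kappa$ have pairwise disjoint subsets of size $\kappa$. (Choose distinct points by a recursion of length $\kappa$ that visits each index $\kappa$ times.) If $P$ is a space of size $\kappa$, call $f:P\to P$ \defin{thick} if $U\cap f^{-1}(y)$ is empty or has size $\kappa$ for every open $U$ and every $y$.

\begin{lemma}\label{lem:thick}
Let $P$ have infinite cardinality $\kappa$ and a base of size at most $\kappa$. Every family $(f_a)_{a\in\Pi_0}$ of thick open maps on $P$ extends to a choice frame.
\end{lemma}

\begin{proof}
If $f$ is thick then so is $g\circ f$, since its fibres are unions of fibres of $f$. It therefore suffices to find a thick hidden choice $g$ among any nonempty countable family of thick maps $g_i$. For each triple $(U,i,y)$ with $U$ basic and $y\in g_i(U)$, choose a subset of $U\cap g_i^{-1}(y)$ of size $\kappa$, making these subsets pairwise disjoint. Let $g$ agree with $g_i$ on the subset for $(U,i,y)$, and with one fixed member of the family at all other points. Then (H1) holds. If $U$ is open and $y\in g_i(U)$, then $g$ takes the value $y$ at $\kappa$ points of $U$. This gives (H2) and thickness. \qed
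\end{proof}

We now prove Theorem \ref{thm:one}(a).

\paragraph{The patches.}
Fix a metric on $X$. Among the nonempty open sets containing no isolated point, choose $P$ of least cardinality $\kappa$. Then $\kappa$ is infinite, all nonempty open subsets of $P$ have size $\kappa$, and $P$ has a base of size at most $\kappa$.

Let $T$ be the tree of finite sequences over $\Pi_0\times\N$, in which the $a$-successors of $t$ are the sequences $t(a,i)$, $i\in\N$. Every countable serial point-generated relational frame is a bounded morphic image of $T$. So by Lemma \ref{lem:fin}, every consistent formula is satisfiable at the root of $T$. Let $W$ be the disjoint union of copies $T_{u,m}$ of $T$, with roots $r_{u,m}$, where $u$ ranges over finite words over $\Pi_0$ and $m\in\N$.

Choose $z\in P$ and a sequence of open balls converging to $z$ whose closures are pairwise disjoint and contained in $P\setminus\{z\}$. Discard every second ball. Name the others $B_u$, one for each word $u$, and $C_w$, one for each $w\in W$. Let $K$ be the closed set consisting of $z$ and the closures of the named balls. Put $Q=P\setminus K$. The discarded balls show that $z\in\cl(Q)$.

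Let $x_u$ be the centre of $B_u$, let $B_{u,k}$ be the concentric ball with $2^{-k}$ times the radius, and put $A_{u,k}=B_{u,k}\setminus\cl(B_{u,k+1})$. Then $\bigcup_k A_{u,k}$ is dense in $B_u$. Indeed, for nonempty open $U\subseteq B_u$ there is a largest $k$ with $U\subseteq\cl(B_{u,k})$, and $U$ meets $A_{u,k}$.

The \defin{patches} are $Q$, the sets $C_w$, and the nonempty sets $A_{u,k}$. They are open and pairwise disjoint. For each $a\in\Pi_0$, give each patch a nonempty open \defin{target}:
$$E_a(Q)=P,\qquad
E_a(C_w)=\bigcup_{wR_aw'}C_{w'},\qquad
E_a(A_{u,k})=B_{ua,k}\cup\bigcup_{m\geq k}E_a(C_{r_{u,m}}).$$

\paragraph{The functions.}
On each patch $A$, choose $f_a:A\to E_a(A)$ so that it takes every value $\kappa$ times on every nonempty open subset of $A$. This is possible by disjoint refinement, with one index for each pair of a nonempty basic open subset of $A$ and a value. At the other points of $P$, define $f_a$ as follows. Put $f_a(z)=z$, send $\cl(C_w)\setminus C_w$ to any point of $E_a(C_w)$, and send $\cl(B_u)\setminus\bigcup_kA_{u,k}$ to $x_{ua}$.

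For each $x\in P$, every neighbourhood of $x$ meets a patch whose target contains $f_a(x)$. Hence for open $U\subseteq P$,
\begin{equation}\label{eq:patch}
f_a(U)=\bigcup\{E_a(A): A\text{ is a patch meeting }U\},
\end{equation}
and each value is taken $\kappa$ times on $U$. So $f_a$ is thick and open, and Lemma \ref{lem:thick} gives a choice frame on $P$.

Extend every $f_\pi$ by the identity on $X\setminus P$. This preserves composition, (H1), and (H2). For open $U\subseteq X$ we have
$$f_a(U)=f_a(U\cap P)\cup(U\setminus K),$$
because $f_a(U\cap P)=P$ whenever $U$ meets $Q$. So each $f_a$ is open on $X$, and hence so is each $f_\pi$. This is the required frame. The required point is $x_\varepsilon$, where $\varepsilon$ is the empty word.

\paragraph{The valuation.}
Extend the given consistent set to a maximal consistent set $\Gamma_\varepsilon$. Using (D), recursively choose maximal consistent sets $\Gamma_{ua}\supseteq\{\phi:[a]\phi\in\Gamma_u\}$. Enumerate $\cL^+$ and let $\Sigma_m$ be the Fischer--Ladner closure of the first $m$ formulas. Give $T_{u,m}$ a valuation under which $r_{u,m}$ satisfies exactly those members of $\Sigma_m$ that lie in $\Gamma_u$.

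Define a label $\ell(x)$ to be $\Gamma_u$ for $x\in B_u$, and the set of formulas true at $w$ for $x\in C_w$. Each label is maximal consistent. Let $v(p)$ be the set of labelled points whose label contains $p$.

Fix $n$ and consider the open set $O=\bigcup_uB_{u,n}\cup\bigcup_wC_w$. If $x\in B_{u,n}$, then $f_a(x)$ lies in $B_{ua,n}$ or in $E_a(C_{r_{u,m}})$ for some $m\geq n$. So $O$ is invariant under each $f_a$, and by (H1) under each $f_\pi$.

\emph{Claim 1: if $x\in O$ and $[\pi]\phi\in\ell(x)\cap\Sigma_n$, then $\phi\in\ell(f_\pi(x))$.}
We use induction on $\pi$. The atomic case is clear for $x\in C_w$. For $x\in B_{u,n}$ it follows from the two possibilities just listed, since $\phi\in\Gamma_{ua}$ and $r_{u,m}\models[a]\phi$ for all $m\geq n$. Sequencing and union follow from (Seq), (Un), and (H1). If $[\pi^+]\phi\in\ell(x)\cap\Sigma_n$, then (Fix$^+$) and the inductive hypothesis put both $\phi$ and $[\pi^+]\phi$ in $\ell(f_\pi^j(x))$ for all $j\geq1$. Now apply (H1).

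\emph{Claim 2: if $x\in U\subseteq O$ with $U$ open and $[\pi]\phi\in\Sigma_n\setminus\ell(x)$, then $\phi\notin\ell(y)$ for some $y\in f_\pi(U)$.}
Say that an open set $U$ \emph{covers} $w$ if $f_a(U)\supseteq E_a(C_w)$ for all $a$. Each $C_w$ covers $w$. Using this and (H2), an induction on $\rho$ shows that if $U$ covers $w$ and $wR_\rho w'$, then $f_\rho(U)\supseteq C_{w'}$. So it suffices that the given $U$ cover some $w\not\models[\pi]\phi$. If $x\in C_w$, then $U$ covers $w$ by (\ref{eq:patch}). If $x\in B_{u,n}$, then $U$ meets some $A_{u,k}$, so it covers $r_{u,m}$ for $m=\max(k,n)$. In both cases the covered node refutes $[\pi]\phi$.

Since $\ell$ is locally constant on $O$, the two claims show by induction on $\phi\in\Sigma_n$ that $x\models\phi$ iff $\phi\in\ell(x)$, for all $x\in O$. As $x_\varepsilon\in O$ for every $n$, it satisfies $\Gamma_\varepsilon$. \qed

\subsection{Transforming ordered models}

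Let $N$ be a countable ordered model. A \defin{scaffold} for $N$ on a space $X$ consists of an open set $G\subseteq X$, a continuous open surjection $h:G\to W$, and a map $(e,c):G\to G\times\N$ that sends each nonempty set $U\cap h^{-1}(w)$, with $U$ open, onto $G\times\N$. Informally, $h(x)$ is the visible state, $e(x)$ is a proposed next state, and $c(x)$ is a hidden number.

Fix a scaffold and a valuation $v$ with $v(p)\cap G=h^{-1}(V(p))$. For $x\in G$, put
$$f_a(x)=e(x)\ \text{ if }h(x)\,R_a\,h(e(x)),
\qquad
s(x)=e(x)\ \text{ if }h(e(x))=h(x).$$
In all other cases, including $x\notin G$, leave $f_a(x)$ undefined and put $s(x)=x$. Define the remaining functions by recursion, together with truth. Sequencing and tests are given by (\ref{eq:seq}). For $x\in G$, let
$$f_{\pi\cup\rho}(x)=
\begin{cases}
f_\pi(s(x))&\text{if }c(x)=0,\\
f_\rho(s(x))&\text{otherwise,}
\end{cases}
\qquad
f_{\pi^*}(x)=f_\pi^{c(x)}(s(x)),$$
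where each left side is defined just when the right side is. For $x\notin G$, let $f_{\pi^*}(x)=x$, and let $f_{\pi\cup\rho}(x)$ be $f_\pi(x)$ if that is defined and $f_\rho(x)$ otherwise.

Each $f_\pi$ sends $G$ into $G$ and is a partial identity outside $G$. If $X$ is separable metrizable and $e$, $c$, and the fibres of $h$ are Borel, then $s$ and all the $f_\pi$ are Borel with Borel domains.

\begin{lemma}\label{lem:tra}
This is a regular model, and $\val{\phi}\cap G=h^{-1}(\val{\phi}_N)$ for every $\phi\in\cL$.
\end{lemma}

\begin{proof}
For open $U\subseteq G$ and $n\in\N$, the property of $(e,c)$ gives
\begin{equation}\label{eq:img}
f_a(U)=h^{-1}(R_a(h(U))),\qquad s(U\cap c^{-1}(n))=s(U)=h^{-1}(h(U)).
\end{equation}
These sets are open. For arbitrary open $U$ we have $f_a(U)=f_a(U\cap G)$ and $s(U)=U\cup s(U\cap G)$. So $f_a$ and $s$ are open. For union and star, (H1) is immediate. The equation in (H2) holds for $U\cap G$ by (\ref{eq:img}), and for $U\setminus G$ by definition. Hence every $f_\pi$ is open.

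We prove the claim about formulas simultaneously with
$$h(f_\pi(U))=R_\pi(h(U))\qquad\text{for all open }U\subseteq G.$$
The atomic case follows from (\ref{eq:img}) and surjectivity of $h$. Sequencing is immediate. Union and star follow from (H2), since $h(s(U))=h(U)$ and this set is an upset. As $h$ is continuous and open, $h^{-1}$ commutes with interior, so
$$h(f_{\psi?}(U))=h\bigl(U\cap h^{-1}(\intr(\val{\psi}_N))\bigr)=h(U)\cap\intr(\val{\psi}_N)=R_{\psi?}(h(U)).$$
For formulas, only $[\pi]\phi$ needs attention. For open $U\subseteq G$,
$$U\subseteq\val{[\pi]\phi}
\quad\text{iff}\quad R_\pi(h(U))\subseteq\val{\phi}_N
\quad\text{iff}\quad U\subseteq h^{-1}(\val{[\pi]\phi}_N).$$
So the open sets $\val{[\pi]\phi}\cap G$ and $h^{-1}(\val{[\pi]\phi}_N)$ coincide.

Finally, $h\circ s=h$ on $G$, and $s$ is the identity elsewhere. Thus $x$ and $s(x)$ always satisfy the same formulas, and $s$ is silent. \qed
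\end{proof}

Infinite sets of formulas will be satisfied at points outside $G$.

\begin{lemma}[Limit Lemma]\label{lem:lim}
Let $x\notin G$ and let $\Gamma$ be maximal $\PB$-consistent. Suppose that for each $\gamma\in\Gamma$ there is an open neighbourhood $B$ of $x$ such that
\begin{enumerate}
\item[(i)] $h(B\cap G)\subseteq\up\val{\gamma}_N$;
\item[(ii)] $B\setminus G\subseteq\cl(h^{-1}(\val{\gamma}_N))$;
\item[(iii)] if $\gamma$ is $p$ or $\lnot p$ with $p\in\textsc{prop}$, then $B\setminus G\subseteq\val{\gamma}$.
\end{enumerate}
Then $x\models\Gamma$.
\end{lemma}

\begin{proof}
Define formulas $\eta_\pi$ by
$$\eta_a=\bot,\quad
\eta_{\psi?}=\Box\psi,\quad
\eta_{\pi;\rho}=\eta_\pi\land\eta_\rho,\quad
\eta_{\pi\cup\rho}=\eta_\pi\lor\eta_\rho,\quad
\eta_{\pi^*}=\top.$$
Two facts follow by induction on $\pi$. For $y\notin G$, $f_\pi(y)$ is defined iff $y\models\eta_\pi$. In $N$, $w\models\eta_\pi$ implies $wR_\pi w$. By the second fact, $(\eta_\pi\land[\pi]\phi)\lthen\phi$ holds throughout $N$. It therefore belongs to $\Gamma$, since by (ii) every member of $\Gamma$ is satisfied in $N$.

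Call $\phi$ \emph{settled} if for all $y\notin G$ in some neighbourhood of $x$, we have $y\models\phi$ iff $\phi\in\Gamma$. It suffices to show that every formula is settled. Primitive propositions are settled by (iii), and Boolean combinations of settled formulas are settled.

We claim that if $\phi$ and $\eta_\pi$ are settled, so is $[\pi]\phi$. If $[\pi]\phi\notin\Gamma$, apply (ii) to $\gamma=\lnot[\pi]\phi$. The set $\val{\gamma}$ is closed and contains $h^{-1}(\val{\gamma}_N)$ by Lemma \ref{lem:tra}, so it contains $B\setminus G$.

If $[\pi]\phi\in\Gamma$, take $B$ for this formula, small enough to witness that $\phi$ and $\eta_\pi$ are settled. Since $\val{[\pi]\phi}_N$ is an upset, (i) and Lemma \ref{lem:tra} give $f_\pi(B\cap G)\subseteq\val{\phi}$. Suppose $y\in B\setminus G$ and $f_\pi(y)$ is defined. Then $y\models\eta_\pi$, so $\eta_\pi\in\Gamma$, so $\phi\in\Gamma$. Hence $f_\pi(y)=y$ satisfies $\phi$. Thus $B\subseteq\val{[\pi]\phi}$, which proves the claim.

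The formula $\eta_{\top?}=\Box\top$ is settled, being provable and true everywhere. So $\Box\psi$ is settled whenever $\psi$ is. Each $\eta_\pi$ is a Boolean combination of formulas $\Box\psi$ with $\psi?$ occurring in $\pi$. Induction on the length of formulas completes the proof. \qed
\end{proof}

\subsection{Completeness for the full language}\label{app:full}

We need two topological facts. The first is the dissection theorem \cite[Theorem 3.5]{MT44}; see also \cite{GH17}. Let $O$ be a nonempty open subset of a separable metrizable space without isolated points, and let $r\geq1$. Then $O$ can be partitioned into nonempty open sets $O_1,\dots,O_r$ and nonempty sets $D_0,D_1$ such that
$$\cl(O)\setminus O\subseteq\cl(D_0)=\cl(D_1)\subseteq\cl(O_i)\qquad\text{for each }i.$$
Note that $D_0\cup D_1$ has no isolated points. The second fact is the following.

\begin{lemma}\label{lem:sur}
Let $Y$ and $Z$ be nonempty spaces, both Polish or both countable metrizable, where $Y$ has no isolated points. Some Borel map $Y\to Z$ sends every nonempty open set onto $Z$.
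\end{lemma}

\begin{proof}
Let $(U_n)$ be a countable base of nonempty sets for $Y$. In the countable case, choose pairwise disjoint infinite sets $K_n\subseteq U_n$. In the Polish case, recursively choose a nowhere dense Cantor set $K_n$ inside the nonempty open set $U_n\setminus\bigcup_{m<n}K_m$. In either case there is a Borel surjection $K_n\to Z$ (see \cite{Ke95}). Combine these, and use a constant value outside $\bigcup_nK_n$. \qed
\end{proof}

\begin{lemma}\label{lem:cone}
Let $Y$ and $Z$ be as in Lemma \ref{lem:sur}, let $O\subseteq Y$ be nonempty and open, and let $w$ belong to a finite preorder. There are a continuous open surjection $h:O\to\up w$ with Borel fibres and a Borel map $d:O\to Z$ such that, for all open $U\subseteq Y$:
\begin{enumerate}
\item[(a)] $d$ sends each nonempty set $U\cap h^{-1}(u)$ onto $Z$;
\item[(b)] if $U$ meets $\cl(O)\setminus O$, then $h(U\cap O)=\up w$.
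\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|\up w|$. Let $C=\{u: w\leq u\leq w\}$ and list $\up w\setminus C$ as $u_1,\dots,u_r$. If $r=0$, put $D=O$. Otherwise dissect $O$, put $D=D_0\cup D_1$, and define $h$ and $d$ on $O_i$ by the inductive hypothesis for $u_i$. The set $D$ is closed in $O$ and has no isolated points. So Lemma \ref{lem:sur} supplies $(h,d):D\to C\times Z$, where $C$ is taken to be discrete. Property (a) and the Borel conditions follow.

An open set $U$ that meets $D$ also meets each $\cl(O_i)\setminus O_i$, so $h(U\cap O)=\up w$. This gives surjectivity and (b). An open subset of $O$ that misses $D$ has open image by the inductive hypothesis, so $h$ is open. A proper upset of $\up w$ misses $C$, so its preimage is a union of open subsets of the $O_i$. Thus $h$ is continuous. \qed
\end{proof}

\paragraph{Completion of the proof of Theorem \ref{thm:full}.}
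Let $\Gamma=\{\gamma_0,\gamma_1,\dots\}$ be maximal $\PB$-consistent. By Lemma \ref{lem:fin}, choose finite ordered models with points $w_n\models\gamma_0\land\dots\land\gamma_n$. Let $N$ be their disjoint union. We will find a scaffold for $N$, a point $x\notin G$, and open neighbourhoods $B_k$ of $x$ such that
\begin{equation}\label{eq:B}
h(B_k\cap G)\subseteq\bigcup_{n\geq k}\up w_n,
\qquad
B_k\setminus G\subseteq\cl\bigl(h^{-1}(\{w_n:n\geq k\})\bigr).
\end{equation}
Outside $G$, make $p$ true just when $p\in\Gamma$. Then $B_k$ meets the conditions of Lemma \ref{lem:lim} for $\gamma_k$, and so $x\models\Gamma$.

For the first completeness claim, let $G=W\times\N$ and $X=G\cup\{x\}$, where $x$ is a new point. Take as a base the sets $Z\times\N$, for upsets $Z$, together with the sets
$$B_k=\{x\}\cup\bigcup_{n\geq k}(\up w_n\times\N).$$
Let $h$ be the projection, and let $(e,c)$ map each fibre onto $G\times\N$. This is a scaffold satisfying (\ref{eq:B}). Each open subset of $G$ is a union of fibres, so (\ref{eq:img}) gives $s(U)=U$ for all open $U\subseteq X$.

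To show that (a) implies (c), let $Y\subseteq X$ be a nonempty open set without isolated points, and choose $x\in Y$. Choose open balls $B_n\subseteq Y$ around $x$, with radii tending to $0$, such that
$$Y\setminus\cl(B_0)\neq\emptyset
\qquad\text{and}\qquad
\cl(B_{n+1})\subsetneq B_n.$$
Put $G_n=B_n\setminus\cl(B_{n+1})$. Choose pairwise disjoint nonempty open sets $H_w\subseteq Y\setminus\cl(B_0)$ for $w\in W$. Let $G$ be the union of the $G_n$ and the $H_w$. Apply Lemma \ref{lem:cone} with $Z=G\times\N$ to map each $G_n$ onto $\up w_n$ and each $H_w$ onto $\up w$. The resulting maps combine to form a scaffold, with $(e,c)=d$, which meets the Borel conditions.

The first inclusion in (\ref{eq:B}) holds because $B_k\cap G=\bigcup_{n\geq k}G_n$. For the second, let $y\in B_k\setminus G$. If $y=x$, each neighbourhood of $y$ contains $G_n$ for all large $n$. Otherwise $y\in B_n\setminus B_{n+1}$ for some $n\geq k$. Since $y\notin G_n$, we have $y\in\cl(B_{n+1})$. Since $y\notin\cl(B_{n+2})$, it follows that $y\in\cl(G_{n+1})\setminus G_{n+1}$. By Lemma \ref{lem:cone}(b), every neighbourhood of $y$ meets $h^{-1}(w_{n+1})$. \qed

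\paragraph{Completion of the proof of Theorem \ref{thm:pdl}.}
Let $N$ be a countable disjoint union of finite relational models in which every $\PDL$-consistent formula is satisfied. Let $Y$ be the Stone space of the countable Boolean algebra of subsets of $W$ generated by the singletons and the sets $\val{\gamma}_N$. Identify $W$ with the set of principal ultrafilters, which is dense, open, and discrete in $Y$. The space $X=Y\times2^{\N}$ is compact, metrizable, zero-dimensional, and without isolated points. So it is homeomorphic to the Cantor space.

Let $G=W\times2^{\N}$, let $h$ be the projection, and obtain $(e,c)$ on each fibre from Lemma \ref{lem:sur}. The sets $K_\gamma=\cl(h^{-1}(\val{\gamma}_N))$ are clopen, satisfy $K_\gamma\cap G=h^{-1}(\val{\gamma}_N)$, and respect the Boolean operations. Hence $\Gamma_x=\{\gamma:x\in K_\gamma\}$ is maximal $\PDL$-consistent for every $x\in X$.

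Put $v(p)=K_p$. Then $x\models\Gamma_x$ for every $x$: use Lemma \ref{lem:tra} if $x\in G$, and Lemma \ref{lem:lim} with $B=K_\gamma$ otherwise. So $\val{\gamma}=K_\gamma$, and the model is sharp. If $\Gamma$ is $\PDL$-consistent, the sets $K_\gamma$, $\gamma\in\Gamma$, have the finite intersection property. By compactness they have a common point. \qed

\begin{proposition}\label{pro:luz}
Assume the continuum hypothesis. There is a nonempty subspace $L\subseteq\mathbb{R}$ without isolated points such that $\PB$ is incomplete for the regular models on $L$.
\end{proposition}

\begin{proof}
The hypothesis gives a Luzin set, that is, an uncountable set of reals whose nowhere dense subsets are countable. Remove the union of its countable relatively open subsets. The result is a Luzin set $L$ whose nonempty open subsets are all uncountable.

Suppose $x\models\dia{a}\top$ in a regular model on $L$, and let $U$ be an open neighbourhood of $x$. Then $f_a(U)$ is nonempty and open, so $U\cap\mathrm{dom}(f_a)$ is uncountable. Its closure in $L$ therefore has nonempty interior. This interior meets $U$ and satisfies $\Box\dia{a}\top$. Thus $\dia{a}\top\lthen\Diamond\Box\dia{a}\top$ is valid on $L$.

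This formula fails at $u$ in the two-point ordered model with $u<w$ and $R_a=\{(u,w)\}$. That model has a scaffold on $W\times\N$, as above. By Lemma \ref{lem:tra} and soundness, the formula is not a theorem. \qed
\end{proof}

\subsection{Lossy channels}\label{app:neg}

A \defin{lossy channel system} has finitely many control states, finitely many channels $i$ with pairwise disjoint finite alphabets $M_i$, and finitely many transitions between control states. Each transition writes or reads one message on one channel. A configuration consists of a control state and a word for each channel. Writing $m$ changes $u$ to $mu$, and reading $m$ changes $um$ to $u$. A step performs a transition and then deletes any selection of messages.

The \defin{recurrent state problem} asks whether some infinite run, starting in a given state $q_0$ with empty channels, visits a given state $q_f$ infinitely often. It is undecidable \cite{AJ96}. (Transitions that leave the channels alone can be replaced by writes to a spare channel.) Its positive instances are recursively enumerable. Indeed, by Higman's lemma a recurrent run contains two $q_f$-configurations, the earlier obtainable from the later by deletions. So recurrence holds iff some reachable $q_f$-configuration lies on a cycle. It follows that the negative instances are not recursively enumerable.

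To prove Theorem \ref{thm:neg}, it thus suffices to compute from each instance a formula $\Phi$ that is satisfiable on a choice frame iff the instance is positive. Write $f$ for $f_a$, $\Next$ for $\Next_a$, and $\Diamond$ for $\lnot\Box\lnot$.

\paragraph{The formula.}
Treat the control states, the messages, and a separator $\#_i$ for each channel as distinct primitive propositions. For $m\in M_i$ and words $u$ over $M_i$, put
\begin{align*}
\tau_\varepsilon&=\top,\qquad \tau_{mu}=\Diamond(m\land\Diamond(\#_i\land\tau_u)),\\
\mathit{old}_i&=\Box\bigwedge_{\lambda\in M_i\cup\{\#_i\}}(\Next\lambda\lthen\lambda),\\
\mathit{read}_m&=\mathit{old}_i\land\tau_m\land\Box(\Next\#_i\lthen\tau_m),\\
\mathit{write}_m&=\Box\bigl(\Next m\lthen\Box(\Next\#_i\lthen\mathit{old}_i)\bigr)\land
\bigwedge_{m'\in M_i\setminus\{m\}}\Box(\Next m'\lthen\mathit{old}_i).
\end{align*}
Since $f$ is open, $\Next\Diamond\phi\lthen\Diamond\Next\phi$ is valid. So $\Next\tau_{mu}$ implies $\Diamond(\Next m\land\Diamond(\Next\#_i\land\Next\tau_u))$. Also $\Box\phi\land\Diamond\psi$ implies $\Diamond(\Box\phi\land\psi)$. These facts give the validities
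\begin{equation}\label{eq:ch}
\begin{aligned}
\mathit{old}_i\land\Next\tau_u&\lthen\tau_u,\\
\mathit{read}_m\land\Next\tau_u&\lthen\tau_{um},\\
\mathit{write}_m\land\Next\tau_{mu}&\lthen\tau_u,\\
\mathit{write}_m\land\Next\tau_{m'u}&\lthen\tau_{m'u}\qquad(m'\in M_i\setminus\{m\}).
\end{aligned}
\end{equation}
The first two follow by induction on $u$. In the second, $\mathit{read}_m$ holds again under the inner diamond, because $\Next\#_i$ holds there. The last two follow from the first and $\Diamond\tau_u\lthen\tau_u$, since $\mathit{old}_i$ holds under the inner diamond in the third case and under the outer diamond in the fourth.

For a transition $t$ on channel $i$, let $\theta_t$ be the conjunction of its source state, the appropriate formula $\mathit{read}_m$ or $\mathit{write}_m$, and all $\mathit{old}_j$ with $j\neq i$. Let $\theta$ be the conjunction, over control states $q$, of
$$\Next q\lthen\bigvee_{t\text{ into }q}\theta_t,
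\qquad
q\lthen\Box\bigwedge_{q'\neq q}\lnot q',
\qquad
q\lthen\dia{a^+}q_f.$$
Finally, with $m$ ranging over all messages, let
$$\Phi=q_0\land\Box\Bigl(\theta\land\bigwedge_m\lnot m\Bigr)\land[a^+]\theta.$$

\paragraph{From a model to a run.}
For an open set $U$, let $\mathrm{Conf}(U)$ be the set of configurations $(q,(u_i)_i)$ such that $q\land\bigwedge_i\tau_{u_i}$ holds somewhere in $U$. By (\ref{eq:ch}), if $\theta$ holds throughout $U$, then each member of $\mathrm{Conf}(f(U))$ is reached in one step from a member of $\mathrm{Conf}(U)$.

Suppose $x\models\Phi$. Choose an open neighbourhood $U_0$ of $x$ on which no message and no control state other than $q_0$ holds, and such that $\theta$ holds on $f^n(U_0)$ for all $n\geq0$. Then $\mathrm{Conf}(U_0)$ contains just the initial configuration.

Suppose $U_k$ is an open subset of some $f^n(U_0)$ and contains a point where a control state holds. That point satisfies $\dia{a^+}q_f$, so $f^{n_k}(U_k)$ contains a $q_f$-point for some $n_k\geq1$. Let $U_{k+1}\subseteq f^{n_k}(U_k)$ be an open neighbourhood of this point on which no other control state holds. Then $\mathrm{Conf}(U_{k+1})$ is a nonempty set of $q_f$-configurations, each reached in exactly $n_k$ steps from a member of $\mathrm{Conf}(U_k)$. All these sets are finite, since each configuration has finitely many successors. K\"onig's lemma gives a recurrent run.

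\paragraph{From a run to a model.}
Given a recurrent run, represent its $n$th configuration by a finite labelled poset $Y_n$. The least element $r_n$ is labelled by the control state. Above it, a channel $i$ with contents $m_1\dots m_k$ contributes a separate chain
$$\bullet<\#_i<m_1<\#_i<\dots<m_k<\#_i,$$
where $\bullet$ is unlabelled. Call the lowest two points the \emph{base} of the chain, and call a message together with the next separator a \emph{block}. Let $Y$ be the disjoint union of the $Y_n$ and one further unlabelled point $z$.

Define a relation $S$ on $Y$ as follows; pairs of points are always matched in order.
\begin{itemize}
\item Relate $r_n$ to $r_{n+1}$, and $z$ to itself.
\item Relate each block of $Y_n$ to its copy in $Y_{n+1}$ if the message survives the step, and to $z$ otherwise.
\item If a message is written on a channel and survives the step, relate the old base of that channel to the new block, and relate $r_n$ to both points of the new base. On every other channel, relate the old base to the new base.
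\end{itemize}
Then $S$ is serial. It sends each final segment of a chain onto a final segment of the next chain, possibly empty and possibly together with $z$. It sends $Y_n$ onto $Y_{n+1}$, possibly together with $z$. So $S$ sends upsets to upsets.

Let $X=Y\times\N$, with open sets $Z\times\N$ for upsets $Z$, and read the valuation off the labels. Let $f$ map $\{y\}\times\N$ onto $S(y)\times\N$, taking each value infinitely often. This map is thick and open. Use it for every atomic program, and extend to a choice frame by Lemma \ref{lem:thick}.

A formula $\Next q$ holds only at points over some $r_n$, with $q$ the next control state. We check that these points satisfy $\theta_t$ for the transition $t$ taken at step $n$. On each channel with no surviving new message, $\mathit{old}_i$ holds throughout $Y_n\times\N$. This also covers a write whose message is lost, since $\mathit{old}_i$ implies $\mathit{write}_m$. If $m$ is read, its block is topmost and is sent to $z$. So $\tau_m$ holds over $r_n$ and wherever $\Next\#_i$ holds in $Y_n\times\N$, giving $\mathit{read}_m$. If $m$ is written and survives, then $\mathit{old}_i$ holds from the lowest separator of that chain upward. The points sent to a message of $M_i$ lie in this segment or over $\bullet$, and the latter are all sent to $m$. This gives $\mathit{write}_m$.

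The other conjuncts of $\theta$ hold because only the roots carry control states and the run is recurrent. Hence $(r_0,0)\models\Phi$. \qed

\end{document}
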